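# The (Computational) Price of Learning with Certainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the domain distribution, and chooses for itself when to stop, can often return an accurate hypothesis with *certainty* from a small expected sample. We ask whether this advantage survives when the learner must run in polynomial time. We study monomials under the uniform distribution on $\{0,1\}^n$.

First we show, with no unproven assumptions, that learning a *single monomial* with certainty in polynomial time is equivalent to doing so for *all decision trees*. Either would give a polynomial time algorithm for PAC-learning DNF from uniform random examples.

Second, we assume that Learning With Errors in dimension $\lambda$ requires circuits of size $2^{\Omega(\lambda^\gamma)}$ for some $\gamma>1/2$. We take $\epsilon$ polynomially small in $n$ and just below a power of two, and $\delta$ between $e^{-\mathrm{poly}(n)}$ and $n^{-\omega(1)}$. Then every polynomial time sequential learner needs about $\frac1\epsilon\ln\frac1\delta$ examples on its worst target. This matches the fixed sample size approach, *including the leading constant*. In quasi-polynomial time, by contrast, $O(\frac1\epsilon\log^2 n)$ expected examples suffice even for $\delta=0$.

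## 1 Introduction

We consider PAC-learning (Valiant, 1984) when the domain distribution is known (Benedek and Itai, 1988). Schuurmans and Greiner (1997) observed that in this setting much can be gained by inspecting the examples as they arrive. Their procedure S waits until one hypothesis is $\epsilon$-close to every consistent concept. It is never wrong, so its sample size does not depend on a failure probability $\delta$ at all. Moreover, no other learner with this guarantee stops sooner.

**Computational issue:** The case for S rests on a trade, in which some extra computation buys a large saving in data. Schuurmans and Greiner identified the stopping test as the main obstacle to using S. They named monomials and axis-parallel rectangles as easy cases, and proposed scaling up to neural networks. For fixed $\epsilon$ the monomial case is indeed easy. However, the natural stopping test takes time $n^{O(\log 1/\epsilon)}$. Can a better sequential strategy keep all, or even some, of the saving in time polynomial in $n$ and $1/\epsilon$?

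We give two answers. Both concern the uniform distribution and noise free examples, and both allow the learner to output arbitrary circuits.

1. *Monomials are as hard as decision trees* (Theorem 1). A polynomial time certain learner for monomials can be converted into one for decision trees, and into a polynomial time PAC-learner for DNF. For DNF, it is enough that the monomial learner's sample size grows like $(\ln\frac1\delta)^{0.99}$ (Corollary 1).

2. *Early stopping saves essentially nothing* (Theorem 2). Under the subexponential LWE assumption, and in the parameter range given in the abstract, no polynomial time sequential learner for monomials improves on the leading term of the fixed sample size. For decision trees the same lower bound holds at every target that is somewhat smaller than the size limit (Corollary 2).

**Related work:** The best known algorithms for learning DNF and decision trees from uniform random examples take quasi-polynomial time (Verbeurgt, 1990; Ehrenfeucht and Haussler, 1989). Polynomial time is known with membership queries (Jackson, 1997; Kushilevitz and Mansour, 1993).

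The results closest to Theorem 1 say that conjunctions are as hard as DNF for reliable agnostic learning (Kalai, Kanade and Mansour, 2012) and for learning under arbitrary covariate shift (Kalai and Kanade, 2021). Those reductions use boosting, and need a conjunction learner that works for *every* distribution. Ours needs only the uniform distribution, and it gives an equivalence. It shares the theme of turning a refutation algorithm into a learner with (Vadhan, 2017) and (Kothari and Livni, 2018).

The cryptographic part of Theorem 2 follows the reduction from LWE to sparse LWE of Gupte, Vafa and Vaikuntanathan (2022). Vardi (2026) has used subexponential LWE to show that juntas and decision trees are hard to PAC-learn. Monomials are easy to PAC-learn, and Theorem 2 instead determines how many examples an efficient learner needs.

**Overview:** Section 2 gives the model. Section 3 compares the fixed and sequential approaches on monomials. Section 4 proves the equivalence, Section 5 proves the sample size bound, and Section 6 concludes.

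## 2 Distribution specific sequential learning

The domain is $\{0,1\}^n$, the distribution $U$ is uniform, and $d(c,h)=U(c\,\triangle\,h)$. We write $\log$ for $\log_2$.

A *monomial* is a conjunction of literals, and the contradictory monomial is the empty concept $\emptyset$. A *$k$-cube* is a monomial that fixes exactly $k$ distinct variables, so it has measure $2^{-k}$. A *$k$-DNF* is a disjunction of any number of monomials with at most $k$ literals each. The *size* of a decision tree is its number of leaves, and the size of a DNF is its number of terms. Learners for these classes are given a size bound $s$.

**Definition 1 (Sequential learning)** *A* sequential learner *is a randomized algorithm that requests labeled examples one at a time, and on halting returns a Boolean circuit $h$. We say*

(1) *it is an "$(\epsilon,\delta)$-learner for $C$" if, for every target $c\in C$, with probability at least $1-\delta$ it halts with $d(h,c)\le\epsilon$; and*

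(2) *it "CAC-learns $C$" (Certainly Approximately Correct) if this holds with $\delta=0$.*

*The number of examples it observes is written $T$. Running time means expected running time unless we say otherwise.*

Every finite run whose labels agree with $c$ has positive probability under $c$. So whenever a CAC-learner halts, its hypothesis is $\epsilon$-close to *every* concept in $C$ consistent with the labels it saw.

We use two published tools. Write $\chi_S$ for the parity characters, and $\|\hat g\|_1$ for the sum of the absolute Fourier coefficients of $g$. This norm is submultiplicative, and equals 1 for the indicator of a cube.

**Fact 1** (Naor and Naor, 1993) *In deterministic time $\mathrm{poly}(n,1/\beta)$ one can construct a multiset $H\subseteq\{0,1\}^n$ on which every nonconstant character has average at most $\beta$ in absolute value.*

We call such an $H$ *$\beta$-biased*. Every translate of $H$ is also $\beta$-biased, so the average of any $g$ over any translate is within $\beta\|\hat g\|_1$ of $\mathrm E_U g$.

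**Fact 2** (Reverse hypercontractivity; Mossel et al., 2006) *Let $x$ be uniform on a Boolean cube, and let $y_i=x_i$ with probability $1/3$, independently for each $i$. If $A$ has measure $a$, then $\Pr(x\in A,\ y\in A)\ge a^3$.*

This is their bound $\Pr(x\in A,y\in B)\ge (U(A)U(B))^{1/(1-\varrho)}$ for correlation $\varrho=1/3$, applied after complementing every bit of $y$.

## 3 A simple example

The standard *elimination* hypothesis $h$ is the conjunction of all literals satisfied by every positive example so far. It is contained in every consistent monomial. We can return it after a fixed number of examples, or combine it with the stopping rule in Figure 1.

> **Procedure $S_{\rm mon}(\epsilon)$**
>
> - Observe examples, and maintain the elimination hypothesis $h$.
> - Return $h$ once every consistent monomial $c'$ with at most $\lceil\log\frac1\epsilon\rceil$ literals has $U(c'\setminus h)\le\epsilon$.

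Figure 1: Procedure $S_{\rm mon}$

**Proposition 1** *Let $n\ge2$ and $\epsilon\le1/2$.*

(1) *$S_{\rm mon}$ CAC-learns monomials in time $n^{O(\log 1/\epsilon)}$, with*
$$\mathrm E\,T=O\!\left(\tfrac1\epsilon\log\tfrac1\epsilon\,\log n\right).\tag{1}$$

(2) *If $\epsilon=(1-\alpha)2^{-k}$ with $0<\alpha\le1/2$, then elimination is an $(\epsilon,\delta)$-learner for monomials with the fixed sample size*
$$\left\lceil\tfrac1\epsilon\left(\ln\tfrac1\delta+\lceil\log\tfrac2\alpha\rceil\ln(2n+1)\right)\right\rceil.\tag{2}$$

*Proof.* (1) Let $c$ be the target and $k=\lceil\log\frac1\epsilon\rceil$. We always have $h\subseteq c$. If $c$ has more than $k$ literals then $U(c)\le\epsilon$, and otherwise the stopping rule checks $c$ itself. So the output is always accurate.

Consider the situation after $t$ examples. Except with probability $(2n+1)^ke^{-\epsilon t/2}$, every consistent $c'$ with at most $k$ literals has $U(c'\setminus c)\le\epsilon/2$. If $U(c)>\epsilon/2$, each example eliminates a given superfluous literal with probability at least $\epsilon/4$. So in all cases $U(c\setminus h)\le\epsilon/2$ except with probability $2ne^{-\epsilon t/4}$. When both bounds hold the procedure has stopped. Summing the tail gives (1).

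(2) We may assume $U(c)>\epsilon$, and hence $U(c)\ge2^{-k}$. Put $j=\lceil\log\frac2\alpha\rceil$. Suppose $h$ has error above $\epsilon$. Form $h'$ by adding to $c$ any $j$ superfluous literals of $h$, or all of them if there are fewer. Then $h'$ is consistent. Either $h'=h$ or $U(c\setminus h')\ge(1-2^{-j})2^{-k}$, so $h'$ also has error above $\epsilon$. There are at most $(2n+1)^j$ candidates for $h'$, and each survives $t$ examples with probability at most $e^{-\epsilon t}$. ∎

For $\epsilon$ near $1/n$ we are comparing $O(\frac1\epsilon\log^2n)$ with roughly $\frac1\epsilon\ln\frac1\delta$. So the sequential advantage grows without bound as $\delta$ shrinks.

The expensive case for $S_{\rm mon}$ is a long run of negative examples. Before it can stop, it must know that no large cube has been missed. We isolate this task, and allow it any polynomial number of points.

**Definition 2** *A* cube certifier *is a randomized algorithm $V$ that takes $k\le n$ and $m(n,k)$ points of $\{0,1\}^n$, where $m(n,k)$ and the worst case running time are $\mathrm{poly}(n,2^k)$, and*

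(1) *never accepts if some $k$-cube contains none of the points; and*

(2) *accepts independent uniform points with probability at least $1/2$.*

## 4 Learning with certainty: A complete problem

**Theorem 1** *Under the uniform distribution the following are equivalent.*

(a) *Monomials are CAC-learnable in time $\mathrm{poly}(n,1/\epsilon)$.*

(b) *Decision trees of size $s$ are CAC-learnable in time $\mathrm{poly}(n,s,1/\epsilon)$.*

(c) *$k$-DNF has an $(\epsilon,\delta)$-learner, with worst case time $\mathrm{poly}(n,2^k,1/\epsilon,\log\frac1\delta)$, whose hypothesis always contains the target.*

(d) *A cube certifier exists.*

*Each of these implies that DNF of size $s$ is PAC-learnable from uniform random examples in time $\mathrm{poly}(n,s,1/\epsilon,\log\frac1\delta)$.*

Note that (c) asks for the one-sided guarantee of Valiant's $n^{O(k)}$ time algorithm, with $2^k$ in place of $n^k$.

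The main work is to make use of a certifier. It promises to accept only uniform points, and the negative examples of a concept can be far from uniform. So a rejection tells us nothing by itself. We will *steer* the certifier into accepting.

**Clearing a point:** Fix a point $x$ whose label we want. We seek a proof that every $k$-cube through $x$ contains a negative example.

For an example point $y$, define a random *code* $v\in\{0,1\}^{2n}$, consisting of $n$ pairs of bits. The pairs are generated independently as follows.

- If $y_i=x_i$ and a fair coin lands heads, pair $i$ is $11$.
- Otherwise pair $i$ is uniform on $\{00,01,10\}$.

When $y$ is uniform its code is uniform, whatever $x$ is.

Let $V$ be a certifier for $2k$-cubes in $\{0,1\}^{2n}$, taking $m$ points. For $j\le m$, let $A(v_1,\dots,v_j)$ be its acceptance probability when the remaining $m-j$ points are uniform. We can estimate $A$ by simulation. Given $\rho\in(0,1)$, set
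$$\kappa=\frac1{12m},\qquad \tau=\Big(\frac{\kappa\rho}{4}\Big)^2,\qquad R=\Big\lceil\frac{2}{\tau\kappa}\ln\frac{8m}\rho\Big\rceil,\qquad r=\Big\lceil4\ln\frac8\rho\Big\rceil .$$

> **Procedure Clear$(x,k,\rho)$**
>
> - For $j=1,\dots,m$:
>   - Draw $R$ fresh examples and form the codes of the negative ones. If there are none, fail.
>   - For each such code $v$, estimate $A(v_1,\dots,v_{j-1},v)$ to within $\kappa$, with error probability at most $\rho/(8mR)$.
>   - Let $v_j$ be the code with the largest estimate.
> - Run $V$ on $(v_1,\dots,v_m)$ independently $r$ times. If some run accepts, declare $x$ *cleared*. Otherwise fail.

Figure 2: Procedure Clear

**Lemma 1** *Let the target $c$ be an arbitrary subset of $\{0,1\}^n$. Clear runs in worst case time $\mathrm{poly}(n,2^k,1/\rho)$, and*

(1) *if $x$ lies in a $k$-cube contained in $c$, then $x$ is never cleared; and*

(2) *if $x$ is uniform, then $\Pr(x\notin c\text{ and }x\text{ is not cleared})\le\rho$.*

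*Proof.* The time bound follows from Hoeffding's inequality.

(1) Let $I$ be the set of variables fixed by the cube. A negative example differs from $x$ at some $i\in I$, so pair $i$ of its code is not $11$. Hence $v_1,\dots,v_m$ all miss the $2k$-cube on which every pair in $I$ is $11$, and $V$ cannot accept them.

(2) Let $p(x,v)$ be the probability that a uniform $y$ is negative, given that its code is $v$. We first show that, for independent uniform $x$ and $v$,
$$\Pr\big(x\notin c,\ p(x,v)\le\tau\big)\le\sqrt\tau.\tag{3}$$

Fix $v$, and let $Z$ be the set of positions where its pair is $11$. Given $x$ and $v$, the point $y$ agrees with $x$ on $Z$. At each other position it agrees with $x$ independently with probability $\frac{1/4}{3/4}=\frac13$.

Now also fix the bits of $x$ on $Z$. Within the resulting subcube, let $B$ be the set of $x\notin c$ with $p(x,v)\le\tau$, and let $b$ be its relative measure. All points of $B$ are negative, so Fact 2 gives
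$$b\tau\ \ge\ \Pr(x\in B,\ y\notin c)\ \ge\ \Pr(x\in B,\ y\in B)\ \ge\ b^3 .$$
Thus $b\le\sqrt\tau$, and averaging proves (3).

Call $x$ *typical* if $U\{v:p(x,v)\le\tau\}\le\kappa/2$. By (3) and Markov's inequality, the negative points that are not typical have measure at most $2\sqrt\tau/\kappa=\rho/2$. It remains to show that a typical $x$ is cleared with probability at least $1-\rho/2$.

Consider round $j$, and put $A_{j-1}=A(v_1,\dots,v_{j-1})$. The function $v\mapsto A(v_1,\dots,v_{j-1},v)$ takes values in $[0,1]$ and has mean $A_{j-1}$. So the set $G$ on which it is at least $A_{j-1}-\kappa$ has $U(G)\ge\kappa$. Since $x$ is typical, a fresh example is negative and has its code in $G$ with probability
$$\mathrm E_v[1_G(v)\,p(x,v)]\ge\tau\kappa/2.$$
The round therefore sees such a code except with probability $\rho/(8m)$. If it does, and its estimates are accurate, then $A_j\ge A_{j-1}-3\kappa$.

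Hence, except with probability $\rho/4$, we finish with $A_m\ge\frac12-3m\kappa=\frac14$. In that case all $r$ final runs reject with probability at most $\rho/8$. ∎

*Proof of Theorem 1.*

**(b) implies (a).** A monomial is a decision tree of size at most $n+1$.

**(a) implies (d).** Run the learner with $\epsilon=2^{-k-2}$ on the given points, all labeled negative. Accept if it halts within twice its expected time bound. On uniform points this is a true run with target $\emptyset$, so we accept with probability at least $1/2$.

If the points miss a $k$-cube $K$, then both $\emptyset$ and $K$ are consistent. They are at distance $4\epsilon$, so the learner cannot halt.

**(d) implies (c) and DNF learning.** Draw the examples and coins for one run of Clear with $\rho=\epsilon/4$, and build them into a circuit. Let $h_1$ be the set of $x$ that this circuit does not clear. By Lemma 1, $h_1$ always contains every monomial of at most $k$ literals that is contained in $c$. Also $\mathrm E\,U(h_1\setminus c)\le\epsilon/4$.

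Let $h$ be the intersection of $\lceil\log\frac1\delta\rceil$ independent copies of $h_1$. It still contains all those monomials. By Markov's inequality, $U(h\setminus c)\le\epsilon/2$ with probability at least $1-\delta$. This proves (c).

For a DNF of size $s$, take $k=\min\{n,\lceil\log(2s/\epsilon)\rceil\}$. The terms longer than $k$ have total measure at most $\epsilon/2$, so $U(c\setminus h)\le\epsilon/2$ as well.

**(c) implies (d).** Let $H$ be $2^{-k-1}$-biased, so that every translate of $H$ meets every $k$-cube. Run the learner on the given points, all labeled negative, with $\epsilon=1/(4|H|)$ and $\delta=1/4$. Accept if its hypothesis is disjoint from a uniformly random translate of $H$. On uniform points this happens with probability at least $1/2$.

If the points miss a $k$-cube $K$, then the run has positive probability under the target $K$. The hypothesis therefore contains $K$, and we reject.

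**(d) implies (b).** We use Clear to answer the queries of the deterministic Fourier algorithm of Kushilevitz and Mansour (1993). Some answers may be wrong, so we check that the total error is bounded with certainty.

Let $f$ be the target written with values $\pm1$, and assume no variable repeats on a path of its tree. Then $\|\hat f\|_1\le s$. Put $\vartheta=\epsilon/(2s)$. Let $k$ be the least integer for which $\beta=2^{-k}$ satisfies $9s^2\beta\le\vartheta^2/4$.

To *query* a point $x$, run Clear with parameter $\min\{k,n\}$, and answer "negative" if $x$ is cleared. Otherwise run Clear with all labels reversed, and answer "positive" if $x$ is cleared. Otherwise give no answer. Lemma 1 gives two guarantees.

- If $x$ reaches a leaf of depth at most $k$, any answer given is correct.
- A uniform $x$ goes unanswered with probability at most $2\rho$.

Let $H'$ be a uniformly random translate of a $\beta$-biased multiset $H\subseteq\{0,1\}^{2n}$. For every $(x,x')\in H'$ and $0\le j\le n$, query
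$$x^{(j)}=(x'_1,\dots,x'_j,x_{j+1},\dots,x_n),$$
using $\rho=1/(4(n+1)|H|)$. Each query point is uniform, so all are answered with probability at least $1/2$. Repeat with fresh translates until this happens. This takes expected polynomial time. *The rest of the argument holds for every translate and every possible set of answers.*

The points that reach a leaf deeper than $k$ form a disjoint union of at most $s$ $k$-cubes. So for each $j$, the fraction of $H'$ on which $x^{(j)}$ is answered wrongly is at most $s(2^{-k}+\beta)=2s\beta$.

For $S\subseteq\{1,\dots,j\}$ define
$$W_j(S)=\sum_{S'\subseteq\{j+1,\dots,n\}}\hat f(S\cup S')^2=\mathrm E_{x,x'}\big[f(x)f(x^{(j)})\chi_S(x)\chi_S(x')\big].$$
Estimate $W_j(S)$ by averaging over $H'$, with the answers in place of $f$. The integrand has Fourier norm at most $s^2$, and wrong answers change the average by at most $8s\beta$. So the error is at most $s^2\beta+8s\beta\le\vartheta^2/4$. In the same way we can estimate any $\hat f(S)=\mathrm E[f(x)\chi_S(x)]$ to within $\vartheta^2/4$.

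Start with $S=\emptyset$ at level $0$. At level $j$, examine $S$ and $S\cup\{j\}$ for each set $S$ kept at level $j-1$. Keep those whose estimated weight is at least $\vartheta^2/2$.

Every kept set has $W_j\ge\vartheta^2/4$, and the weights at each level sum to 1. So at most $4/\vartheta^2$ sets are kept per level. Every $S$ with $|\hat f(S)|\ge\vartheta$ survives to level $n$.

Let $g$ be the sum of the surviving characters, with their estimated coefficients. Then
$$\Pr(\operatorname{sign}g\ne f)\le\mathrm E(f-g)^2\le\vartheta\|\hat f\|_1+\frac4{\vartheta^2}\cdot\frac{\vartheta^4}{16}\le\epsilon .$$
We return $\operatorname{sign}g$. ∎

**Note 1** *Every class lying between monomials and polynomial size decision trees, such as decision lists, is covered by the equivalence. The reductions also have polynomial overhead when the certifier is slow. So a CAC-learner for monomials with time $n^{o(\log1/\epsilon)}$ would already learn polynomial size DNF, to inverse polynomial accuracy, in time $n^{o(\log n)}$.*

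The consequence for DNF does not require absolute certainty.

**Corollary 1** *Suppose that for some fixed $\alpha\in(0,1)$ and all $\epsilon,\delta\in(0,1/4)$, monomials have an $(\epsilon,\delta)$-learner with time $\mathrm{poly}(n,1/\epsilon,\log\frac1\delta)$ and*
$$\mathrm E\,T\le\mathrm{poly}(n,1/\epsilon)\,(\ln\tfrac1\delta)^{1-\alpha}.$$
*Then DNF is PAC-learnable from uniform random examples in polynomial time.*

*Proof.* Construct $V$ as in "(a) implies (d)", but cut the learner off at four times its expected time bound or four times its expected sample bound. Let $m$ be the latter cutoff. Then $V$ accepts uniform points with probability at least $1/2$, so part (2) of Lemma 1 still holds.

No hypothesis is accurate for both $\emptyset$ and a given cube of the size being certified. So uniform points both miss that cube and are accepted with probability at most $2\delta$.

Each $v_j$ in Clear is selected from $R$ uniform codes. So no tuple is selected with more than $R^m$ times its uniform probability. A point as in part (1) of Lemma 1 is therefore cleared with probability at most $2\delta rR^m$.

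Now $R=\mathrm{poly}(m,1/\rho)$ and $m\le\mathrm{poly}(n,2^k)(\ln\frac1\delta)^{1-\alpha}$. So this probability is at most $\rho$ when $\ln\frac1\delta$ is a large enough polynomial in $n$, $2^k$ and $1/\rho$. The hypothesis $h_1$ then has expected error at most $2\rho+s2^{-k}$ on a DNF of size $s$, and the last term is absent if $k=n$. Markov's inequality, repetition and validation on fresh examples complete the proof. ∎

## 5 Early stopping: Bounding the savings

Section 4 leaves room for an efficient sequential learner that saves a constant factor, which could still be valuable in practice. We now exclude this under a lattice assumption.

Let $\mathbb T=\mathbb R/\mathbb Z$. For a dimension $\lambda$, let $q\le2\lambda^3$ be the least prime above $\lambda^3$, and let $\sigma=\lambda^{-2}$. An *LWE instance* (Regev, 2009) with $M$ samples is a pair $(B,\ B\mathbf s/q+e \bmod 1)$. Here $B\in\mathbb Z_q^{M\times\lambda}$ and $\mathbf s\in\mathbb Z_q^\lambda$ are uniform, and $e$ has independent $N(0,\sigma^2)$ entries. As usual, reals are handled to $\mathrm{poly}(\lambda)$ bits, which changes the probabilities below negligibly.

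**Assumption LWE$_\gamma$** *There is a $\nu>0$ such that, for all large $\lambda$ and all $M$, no circuit of size $2^{\nu\lambda^\gamma}$ distinguishes an LWE instance from $(B,u)$, with $u$ uniform on $\mathbb T^M$, with advantage $2^{-\nu\lambda^\gamma}$.*

The best known attacks at these parameters take time $2^{\Theta(\lambda)}$, which is consistent with $\gamma=1$. We need only $\gamma>1/2$.

**Theorem 2** *Assume LWE$_\gamma$ for some $\gamma\in(1/2,1]$. Fix $\alpha\in(0,1/2]$ and $a\ge1$. There is a $\nu'>0$ for which the following holds, with*
$$\Lambda=\exp\!\big(\nu'(\log n/\log\log n)^{2\gamma}\big)=n^{\omega(1)}.$$
*Let $n^{1/a}\le2^k\le n^a$, let $\epsilon\le(1-\alpha)2^{-k}$, and let $e^{-\Lambda}\le\delta\le1/n$. Take any $(\epsilon,\delta)$-learner for a class containing $\emptyset$ and all $k$-cubes. If its running time on the target $\emptyset$ is at most $\Lambda$, then on that target*
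$$\Pr\!\Big(T\le(1-\alpha)\,2^k\ln\tfrac1\delta\Big)\to0\qquad\text{as }n\to\infty.\tag{4}$$

To compare this with Section 3, take $\epsilon=(1-\alpha)2^{-k}$ and $e^{-\mathrm{poly}(n)}\le\delta\le n^{-\omega(1)}$. The worst case expected sample sizes for monomials are then as follows.

| Learner | Time | Examples |
|---|---|---|
| Fixed sample elimination | polynomial | $(1+o(1))\frac1\epsilon\ln\frac1\delta$ |
| Any sequential learner, assuming LWE$_\gamma$ | polynomial | at least $((1-\alpha)^2-o(1))\frac1\epsilon\ln\frac1\delta$ |
| $S_{\rm mon}$ | $n^{O(\log n)}$ | $O(\frac1\epsilon\log^2n)$ |

Here $\alpha$ can be arbitrarily small. For other values of $\epsilon$, rounding to a power of two costs at most a further factor of two in the lower bound.

**Hiding a hole:** We construct a distribution that looks uniform but never produces a point in some hidden cube $K$. For $\delta>0$ this alone is not enough, since a learner is allowed to fail on sufficiently unlikely samples. Missing $K$ already costs about $2^{-k}$ in log-likelihood per example. To obtain the right constant, the disguise must add almost nothing to this cost.

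**Lemma 2** *Assume LWE$_\gamma$ with $\gamma\in(1/2,1]$, let $n^{1/a}\le2^k\le n^a$, and put $\mu=2^{-k}$. There are a constant $\nu_1>0$, a quantity $\eta=o(1)$, a random $k$-cube $K$, and distributions $Q_K$ with densities $f_K$ relative to $U$, such that*

(1) *$f_K=0$ on $K$, $\ 0\le f_K\le2$, and $\mathrm E_U\big[(f_K-1)^2\,1_{x\notin K}\big]\le\eta\mu$; and*

(2) *circuits of size $\exp(\nu_1(\log n/\log\log n)^{2\gamma})$, which are not given $K$, have advantage $o(1)$ in distinguishing independent points from $Q_K$ from independent uniform points.*

*Proof.* Let $n$ be large, and put $w=\lfloor k/(2\log k)\rfloor$ and $N=\lfloor n/k\rfloor$. Write $k=b_1+\dots+b_w$ with every $b_j\ge\lfloor2\log k\rfloor$. Let $\theta_j=2^{-b_j}$, so that $\sum_j\theta_j\le2/k$.

For each $j\le w$ and $i\le N$, reserve a separate block $(j,i)$ of $b_j$ variables. This uses $Nk\le n$ variables. Choose $i_1,\dots,i_w\le N$ independently and uniformly, and call the blocks $(j,i_j)$ *special*. Let $z_j(x)$ indicate that the $j$th special block of $x$ is all ones. Define
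$$K=\{x:z_1=\dots=z_w=1\},\qquad f_K=1-\prod_{j=1}^w\frac{z_j-\theta_j}{1-\theta_j}.$$

(1) The product equals 1 on $K$ and always lies in $[-1,1]$. Under $U$ it has mean $0$ and second moment $\mu\prod_j(1-\theta_j)^{-1}$. So $f_K$ is a density, and (1) holds with $\eta=\prod_j(1-\theta_j)^{-1}-1=O(1/k)$.

(2) Put $\lambda=\lfloor w\log N/(8\log k)\rfloor=\Theta((\log n/\log\log n)^2)$. For large $n$ we have $w\le\lambda\le k^2$. Hence $q\le k^7$, and
$$q^\lambda\le N^{7w/8}.\tag{5}$$
Suppose the circuit reads $M$ points. If $\nu_1$ is small then $M\le2^\lambda$.

*From the torus to the cube.* Let $I_j\subset\mathbb T$ be the arc of length $\theta_j$ centered at $1/(2w)$. Map a row $v\in\mathbb T^{wN}$ to a random point $\Phi(v)\in\{0,1\}^n$ as follows. Block $(j,i)$ is all ones if $v_{j,i}\in I_j$, and is otherwise uniform among the other strings. Unreserved variables are uniform. A uniform row maps to a uniform point.

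Let $P_K$ be the law of a row whose entries are independent and uniform, except that
$$v_{w,i_w}=\xi-\sum_{j<w}v_{j,i_j},\qquad \xi\sim N(0,w^2\sigma^2).$$
Under $P_K$, any $w-1$ special entries are independent and uniform. If all $w$ lie in their arcs, their sum is within $1/k$ of $1/2$, and so $|\xi|\ge1/4$. The probability $\zeta$ that all $w$ lie in their arcs thus satisfies
$$\zeta\le2e^{-1/(32w^2\sigma^2)}\le2e^{-\lambda^2/32}.$$

The law of $(z_1,\dots,z_w)$ is determined by the moments $\mathrm E\prod_{j\in J}z_j$. For proper subsets $J$, these equal $\prod_{j\in J}\theta_j$ under each of $\Phi(P_K)$, $Q_K$ and $U$. For the full set they equal $\zeta$, $0$ and $\mu$ respectively. All three distributions are uniform given $(z_1,\dots,z_w)$. Therefore
$$\Phi(P_K)=(1-\zeta/\mu)\,Q_K+(\zeta/\mu)\,U .$$
Since $M\zeta/\mu=o(1)$, it suffices to show that $M$ independent rows from $P_K$ are indistinguishable from a uniform matrix.

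*From LWE to the torus.* This step adapts the argument of (Gupte, Vafa and Vaikuntanathan, 2022), which builds on (Goldwasser et al., 2010; Micciancio, 2018).

Call $B\mathbf s/q+e$ an *LWE column*. Consider up to $n$ LWE columns with a common $B$ and independent secrets and noise. Replacing them one at a time shows that they are indistinguishable from uniform columns, with advantage at most $n2^{-\nu\lambda^\gamma}$. This is $o(1)$ because $\gamma>1/2$. All the reductions here have overhead $\mathrm{poly}(n,M)$, so they respect the assumed size bound if $\nu_1$ is small.

We compare four distributions on $M\times wN$ matrices.

- $D_0$ is uniform.
- $D_1$ has columns $B\mathbf s_{j,i}/q+e_{j,i}$, with independent uniform secrets and independent noise entries of variance $w\sigma^2$.
- $D_2$ is the same, except that we first choose $K$ and condition the secrets on $\sum_j\mathbf s_{j,i_j}=0$.
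- $D_3$ chooses $K$ and then has independent rows from $P_K$.

Adding noise of variance $(w-1)\sigma^2$ maps LWE columns to $D_1$, and uniform columns to $D_0$. So $D_0$ and $D_1$ are indistinguishable.

The likelihood ratio of the secrets of $D_2$ to those of $D_1$ is $q^\lambda N^{-w}$ times the number of tuples $(i_1,\dots,i_w)$ whose secrets sum to zero. The sums for distinct tuples are uniform and pairwise independent. So under $D_1$ the ratio has variance at most $q^\lambda N^{-w}$. By (5), the total variation distance between $D_1$ and $D_2$ is at most $N^{-w/16}=o(1)$.

Finally, suppose we are given $wN-1$ columns, either all LWE or all uniform. Choose $K$. Use $w(N-1)$ of the columns for the non-special positions, adding noise as before. Call the others $u_1,\dots,u_{w-1}$, and take the special columns to be
$$u_1+g_1,\quad\dots,\quad u_{w-1}+g_{w-1},\quad -\textstyle\sum_{j<w}u_j+g_w .$$
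Independently in each row, $(g_1,\dots,g_w)$ is a centered Gaussian with covariance $\sigma^2(wI-FF^{\top})$. Here $F$ is the $(w-1)\times(w-1)$ identity with a row of $-1$'s appended. This is a valid covariance, because $F^\top F=I+\mathbf 1\mathbf 1^\top$ has largest eigenvalue $w$.

If the input columns are LWE, the special secrets are uniform subject to summing to zero. The noise in the special entries of each row has covariance $w\sigma^2I$. So the output is $D_2$.

If the input columns are uniform, the first $w-1$ special entries of each row are uniform and independent of $g$. All $w$ special entries sum to $\sum_jg_j$, which has variance $w^2\sigma^2$ since $\mathbf 1^\top F=0$. So the output is $D_3$.

Hence $D_2$ and $D_3$ are indistinguishable, and therefore so are $D_0$ and $D_3$. ∎

*Proof of Theorem 2.* Put $\mu=2^{-k}$, $\ell=\ln\frac1\delta$, $m=\lfloor(1-\alpha)\ell/\mu\rfloor$ and $m'=\lceil n/\mu^2\rceil$. Figure 3 turns the learner into a test on $m+m'$ points.

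> **Procedure Test**
>
> - Run the learner on the first $m$ points, all labeled negative. Reject unless it returns a hypothesis $h$ within $m$ examples and $n\Lambda$ steps.
> - Generate $m'$ uniform points, and let $u$ be the fraction that lie in $h$.
> - Let $u'$ be the fraction of the last $m'$ input points that lie in $h$.
> - Accept if $u\le\mu$ and $u'\ge u-\alpha\mu/4$.

Figure 3: Procedure Test

Test has circuits of size $\mathrm{poly}(n,\Lambda)$, so part (2) of Lemma 2 applies to it when $\nu'$ is small. By Hoeffding's inequality, $u$ and $u'$ are within $\alpha\mu/8$ of their means (given $h$ and the input distribution) except with probability $o(1)$. We then call the estimates *accurate*.

*Uniform input.* This is a true run with target $\emptyset$. It exceeds $n\Lambda$ steps with probability at most $1/n$. It returns an $h$ with $U(h)>\epsilon$ with probability at most $\delta$. If $U(h)\le\epsilon$ and the estimates are accurate, both final conditions hold. So Test accepts with probability at least $\Pr(T\le m)-o(1)$.

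*Input from $Q_K$.* Fix $K$ and write $f=f_K$. Suppose Test accepts with accurate estimates. Then $U(h)\le2\mu$ and $Q_K(h)\ge U(h)-\alpha\mu/2$. On the other hand, part (1) of Lemma 2 and the Cauchy–Schwarz inequality give
$$Q_K(h)=U(h\setminus K)+\mathrm E_U[(f-1)1_{h\setminus K}]\le U(h)-U(h\cap K)+\sqrt{2\eta}\,\mu .$$
So $U(h\cap K)<\alpha\mu$ for large $n$, and hence $d(h,K)>(1-\alpha)\mu\ge\epsilon$.

Let $E$ be the event that the first $m$ points $x_1,\dots,x_m$ miss $K$ and that the learner, given them with negative labels, returns an $h$ with $d(h,K)>\epsilon$. We have shown that Test accepts with probability at most $\Pr_{Q_K}(E)+o(1)$.

On $E$ the negative labels are correct for the target $K$. The learner's guarantee therefore gives $\Pr_U(E)\le e^{-\ell}$. Changing measure, and using $\ln f\le f-1$, we get
$$\Pr_{Q_K}(E)\le e^{(1-\alpha/2)\ell}\,e^{-\ell}+\Pr_{Q_K}\Big(\sum_{i\le m}(f(x_i)-1)>(1-\tfrac\alpha2)\ell\Big).\tag{6}$$
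The first term is $o(1)$ because $\ell\ge\ln n$. For the second, note that
$$\mathrm E_{Q_K}(f-1)=\mathrm E_U(f-1)^2\le(1+\eta)\mu,\qquad \mathrm E_{Q_K}(f-1)^2\le2\eta\mu .$$
So for large $n$ the sum in (6) has mean at most $(1-\frac{3\alpha}4)\ell$ and variance at most $2\eta\ell$. By Chebyshev's inequality the second term is at most $32\eta/(\alpha^2\ell)=o(1)$.

Thus Test accepts points from $Q_K$ with probability $o(1)$, uniformly in $K$. By part (2) of Lemma 2, it also accepts uniform points with probability $o(1)$. Hence $\Pr(T\le m)=o(1)$. ∎

Theorem 2 applies directly to every class that contains the monomials, including decision lists, single threshold units and threshold networks. For monomials the hard target it exhibits is $\emptyset$. For decision trees the difficulty is not confined to one target.

**Corollary 2** *Take the assumptions and parameters of Theorem 2, with $\nu'$ reduced if necessary.*

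(1) *CAC-learning monomials to accuracy $\epsilon$ takes time greater than $\Lambda$ for all large $n$.*

(2) *Let $s\le\mathrm{poly}(n)$. An $(\epsilon,\delta)$-learner for decision trees of size $s$ that runs in time $\Lambda$ satisfies (4) on* every *target of size at most $s/(k+1)$.*

*Proof.* (1) A CAC-learner is an $(\epsilon,e^{-\Lambda})$-learner. If its time were at most $\Lambda$, we would have $\mathrm E\,T\le\Lambda$, contradicting (4).

(2) For such a target $c$ and any $k$-cube $K$, the concept $c\,\triangle\,K$ has a tree of size at most $s$. Add $c$ modulo 2 to every label and to the hypothesis. This gives a learner for $\emptyset$ and all $k$-cubes, slower by a factor $\mathrm{poly}(n)$. Its sample size on $\emptyset$ is that of the original learner on $c$. Now apply Theorem 2. ∎

**Note 2** *For $\gamma=1$ the time bound in part (1) is $n^{\Omega(\log(1/\epsilon)/(\log\log n)^2)}$. So under that assumption, and for polynomially small $\epsilon$, the exhaustive search in $S_{\rm mon}$ has the optimal exponent up to a factor $O((\log\log n)^2)$.*

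## 6 Conclusions

We examined whether the data efficiency of sequential learning can be obtained with modest computation. Under the uniform distribution, the difficulty is already present for one monomial. Learning it with certainty is as hard as learning any decision tree with certainty, and at least as hard as PAC-learning DNF. Under subexponential LWE, and for the parameters compared in Section 5, a polynomial time learner cannot even improve the leading constant of the fixed sample size. In this range, saving data requires superpolynomial time, and quasi-polynomial time removes the dependence on $\delta$ entirely.

Several questions remain. Theorem 1 learns DNF in the PAC sense, and we do not know whether a cube certifier suffices to learn it with certainty. We also do not know whether saving a small constant factor in sample size would by itself imply a DNF learner, which would join Corollary 1 to Theorem 2. Finally, our lower bounds need both high dimension and small $\epsilon$. They leave untouched the gains that Schuurmans and Greiner obtained in low dimensional spaces.
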